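# Sharp Noise Thresholds for Geometry-Selective Distribution Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometry-selective test should ignore redistribution of mass along a data manifold and detect departures from it. We determine when this is possible for data supported on a compact set $\mathcal M$ and observed with isotropic Gaussian noise of known scale $\sigma$. The growth of the entire functions that vanish on $\mathcal M$ defines a threshold $\sigma_*(\mathcal M)$. Above it, every signature that ignores all tangential shifts is uninformative. Below it, informative ones exist. We construct a randomized signature that is exactly standard Gaussian under every tangential shift and, as $\sigma\to0$, attains the power envelope of all such signatures at regular points. For arbitrary tests, $n^{-1/2}$ detection is possible below $\sqrt2\,\sigma_*$ and impossible above it. Nevertheless, every analytic manifold of positive codimension permits detection of contamination at almost every location at rate $n^{-1/2+o(1)}$, at every noise level. For some infinitely smooth curves, no polynomial rate is attainable. For the graph of a scalar squared-exponential Gaussian process with length scale $\ell$, the two thresholds are almost surely $\ell/\sqrt2$ and $\ell$.

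## 1 Introduction

When data lie near a manifold, a change in the frequencies of familiar configurations has a different meaning from the appearance of new ones. General-purpose discrepancies respond to both. The Normal Log-Density Taylor Signature (NLTS) of Anonymous (2027) aims to separate them by comparing reference scores and Hessians along estimated normal directions. Its authors prove a pointwise invariance under tangential reweighting. They also note that the distribution of their signature can still change. With enough samples, any such change is reported as a discrepancy.

This leaves a basic question: can *any* signature be exactly blind to tangential shifts and still detect normal ones? If none can, how much does selectivity cost a general test? We answer these questions for compactly supported data under known Gaussian noise. The answers depend on how the manifold extends to complex space, and they can differ between equally smooth manifolds. Our contributions are the following.

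- We identify the critical noise level $\sigma_*(\mathcal M)$ for exact selectivity. The impossibility above this level covers signatures of every Taylor order, learned features, and tests on any number of samples (Sec. 3.1; Thm. 1).
- We identify the directions that exactly selective signatures can see at regular points of $\mathcal M$. One randomized signature is asymptotically optimal in all of these directions as $\sigma\to0$ (Sec. 3.2; Thm. 2).
- For arbitrary tests, we locate the threshold for parametric detection at $\sqrt2\,\sigma_*$. For contamination alternatives, we prove a nearly parametric rate on analytic manifolds at almost every location, and an exact formula for the slow regime (Sec. 3.3; Thms. 3–5).

Sec. 4 exhibits manifolds in each regime.

## 2 Preliminaries

### 2.1 Selective comparison and related work

MMD (Gretton et al., 2012) and kernel Stein discrepancies (Liu et al., 2016) test equality of distributions. Selective comparison instead treats the distribution along the manifold as an infinite-dimensional nuisance. Under fixed Gaussian noise, estimating an unknown manifold has logarithmic minimax rates (Genovese et al., 2012). Our lower bounds concern individual manifolds and hold even when the reference is known.

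A statistic whose law does not depend on a parameter is called ancillary. The existence of such statistics is Fisher's problem of the Nile (Fisher, 1936; Kagan & Malinovsky, 2013). Wijsman (1958) constructed tests of exactly constant size in exponential families with polynomial constraints, and Linnik (1968) studied such tests through ideals of holomorphic functions. McCormack (2025) studies the existence of unbiased tests by algebraic methods. Approximate ancillaries are available for general smooth models (Fraser et al., 2010). Thms. 1 and 2 treat the randomized version of Fisher's problem for Gaussian location families with an arbitrary compact parameter set. They give both a criterion for existence and the attainable power.

The correspondence between Gaussian smoothing and entire functions is classical (Bargmann, 1961), as is its connection with completeness of Gaussian translates (Zalik, 1978). Our two thresholds follow from sharp forms of it. The construction in Thm. 2 combines Stein's equation (Stein, 1972) with Gaussian noise splitting (Rasines & Young, 2023), which replaces Wijsman's differential operators for nonpolynomial constraints. Thm. 4 uses auxiliary polynomials as in transcendence theory (Bombieri & Pila, 1989; Coman & Poletsky, 2007). Its computation from moments is related to Pauwels et al. (2021). The lower bound in Thm. 5 uses Gaussian moment matching (Wu & Yang, 2020).

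### 2.2 Problem setup: Tangential shifts and complex growth

Write $\gamma_\sigma=\mathcal N(0,\sigma^2I)$, with density $\varphi_\sigma$, and let $\mathbb E_\theta$ denote expectation for $X\sim\mathcal N(\theta,\sigma^2I)$. The reference distribution is

$$P=\mu*\gamma_\sigma,\qquad \mathcal M=\operatorname{supp}\mu\subset\mathbb R^D\ \text{ compact}.$$

A *tangential shift* is a distribution $\nu*\gamma_\sigma$, where $\nu$ is any probability measure on $\mathcal M$. Reweightings $\nu=w\mu$ with bounded positive $w$ are weakly dense among these $\nu$. This is the noise model of denoising score matching. It differs from the tubular model of NLTS, in which noise moves a point only within its normal fiber.

A *signature* is a possibly randomized statistic $S$ of one observation, with values in a Euclidean space. It may depend on $P$ and $\sigma$. We call it *blind* if it has the same law under every tangential shift. For a bounded characteristic kernel, this means that the MMD between the signature laws under $P$ and $Q$ vanishes for every tangential shift $Q$.

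For an entire function $F$ on $\mathbb C^D$, define its type at order two by

$$\tau(F)=\limsup_{R\to\infty}R^{-2}\log^+\max_{|z|\le R}|F(z)|.$$

Let $\mathcal I(\mathcal M)$ consist of the entire functions with $\tau(F)<\infty$ that are real on $\mathbb R^D$ and vanish on $\mathcal M$. Set

$$\tau(\mathcal M)=\inf\{\tau(F):0\ne F\in\mathcal I(\mathcal M)\},\qquad \sigma_*=\sigma_*(\mathcal M)=\frac1{2\sqrt{\tau(\mathcal M)}}\in[0,\infty],\tag{1}$$

with $\inf\varnothing=\infty$.

## 3 Main results

### 3.1 The threshold for exact selectivity

**Theorem 1 (Critical noise level).** *Let $\mathcal M$ be compact.*

*(a) If $\sigma<\sigma_*$, there is a blind signature whose law under $\mathcal N(y,\sigma^2I)$ differs from its null law for Lebesgue-almost every $y$.*

*(b) If $\sigma>\sigma_*$, every blind signature has the same law under all distributions with a Lebesgue density. Moreover, suppose a test on $n$ i.i.d. observations rejects with probability exactly $\alpha$ under every tangential shift. Then it rejects with probability $\alpha$ under every distribution with a density.*

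The proof is given in App. A.2. Above $\sigma_*$, no choice of Taylor order, truncation rank, or learned representation can remove the response to tangential shifts without removing all sensitivity.

### 3.2 An exact signature with optimal normal sensitivity

Thm. 1(a) provides a signature whose signal may be very weak. We next determine how much a blind signature can retain. Define the *hull*

$$\widehat{\mathcal M}=\{x\in\mathbb R^D:F(x)=0\text{ for all }F\in\mathcal I(\mathcal M)\}.$$

For $m\in\mathcal M$, let $N_m$ be the orthogonal projector onto $\{\nabla F(m):F\in\mathcal I(\mathcal M)\}$. Let $q$ be the largest rank of these projectors. The points at which the rank equals $q$ are called *regular*. They form a nonempty relatively open set $\mathcal M_{\rm reg}$.

If $\mathcal M$ is a $d$-dimensional manifold, the range of $N_m$ lies in its normal space, so $q\le D-d$. If it is also connected and real-analytic, almost every point is regular, because a nonzero analytic minor vanishes only on a null set.

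**Theorem 2 (Power envelope and its attainment).** *Let $\mathcal M$ be compact, and let $\Phi$ be the standard normal distribution function.*

*(a) Near each regular point $m$, the hull is an analytic manifold of codimension $q$, with normal projector $N_m$ at $m$. At every noise level, a level-$\alpha$ test based on one value of a blind signature has power at most*

$$\Phi\big(\Phi^{-1}(\alpha)+\operatorname{dist}(\theta,\widehat{\mathcal M})/\sigma\big)\tag{2}$$

*against $\mathcal N(\theta,\sigma^2I)$.*

*(b) There are randomized signatures $S_\sigma$ with law exactly $\mathcal N(0,I_D)$ under every tangential shift such that, for every compact $K\subset\mathcal M_{\rm reg}$ and every $B<\infty$,*

$$\lim_{\sigma\to0}\ \sup_{m\in K,\ |v|\le B}\ \big\|\operatorname{Law}_{m+\sigma v}(S_\sigma)-\mathcal N(N_mv,I_D)\big\|_{\rm TV}=0.\tag{3}$$

The proof is given in App. A.3. Since $\operatorname{dist}(m+\sigma v,\widehat{\mathcal M})/\sigma\to|N_mv|$, one-sided tests based on $S_\sigma$ attain the envelope (2) in the limit. The same signature serves all $m$, $v$, and $\alpha$.

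**Interpretation.** For a connected analytic hypersurface, $q$ is either $0$ or $1$. If $q=0$, blind signatures are uninformative at every noise level. If $q=1$, exact blindness costs asymptotically no power at almost every point. Thus one informative blind signature, however weak and at any noise level, implies the existence of asymptotically optimal ones.

The signature also retains random displacements. For a fixed law of $(m,v)$ with $m$ almost surely regular, its limiting law is $\operatorname{Law}(N_mv)*\gamma_1$. This equals the null law only if $N_mv=0$ almost surely.

### 3.3 Detection rates for arbitrary tests

A test can control false alarms without having constant size. We now allow all tests, fix $\sigma$, and let $n\to\infty$.

For a probability measure $\rho$, an *$\varepsilon$-contamination by $\rho$* is a distribution

$$\big((1-\varepsilon)\nu+\varepsilon\rho\big)*\gamma_\sigma,\qquad \nu(\mathcal M)=1.\tag{4}$$

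A test *detects* this contamination if its largest rejection probability under tangential shifts and its largest acceptance probability under (4) sum to at most $1/3$. For $y\notin\mathcal M$, let $\varepsilon_n(y)$ be the infimum of the $\varepsilon\in(0,1]$ detectable from $n$ observations when $\rho=\delta_y$. Set it to $1$ if there are none.

**Theorem 3 (Threshold for parametric detection).** *Let $\mathcal M$ be compact.*

*(a) If $\sigma<\sqrt2\,\sigma_*$, then $\varepsilon_n(y)\asymp n^{-1/2}$ for almost every $y$.*

*(b) If $\sigma>\sqrt2\,\sigma_*$, then $\sqrt n\,\varepsilon_n(y)\to\infty$ for every $y\notin\mathcal M$. More generally, let $(Q_t)_{t\ge0}$ be differentiable in quadratic mean at $Q_0=P$, and let $t_n=O(n^{-1/2})$. Every sequence of tests $\phi_n$ satisfies*

$$\limsup_{n\to\infty}\Big(\mathbb E_{Q_{t_n}}\phi_n-\sup_{\nu(\mathcal M)=1}\mathbb E_{\nu*\gamma_\sigma}\phi_n\Big)\le0.\tag{5}$$

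The proof is given in App. A.4. Part (b) includes translations of the manifold and changes in the noise scale. To first order, tangential reweighting imitates all of them.

For contamination of an analytic manifold, however, the resulting loss is smaller than every power of $n$. Call $\mathcal M$ *analytic of dimension at most $d$* if it is covered by finitely many images of compact sets under real-analytic maps defined on open subsets of $\mathbb R^d$.

**Theorem 4 (Nearly parametric detection).** *Suppose $\mathcal M$ is analytic of dimension at most $d$, where $1\le d<D$. For every $\sigma>0$, there are a constant $C$ and a single sequence of tests that detect contamination by $\rho$ at level*

$$\varepsilon=n^{-1/2}\exp\big(C(\log n)^{d/D}\log\log n\big)\tag{6}$$

*for all $n\ge n_0(\rho)$. This holds for $\rho=\delta_y$ for almost every $y$, and for every compactly supported $\rho$ with a density.*

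*If $\nu$ is restricted to reweightings $w\mu$ with $w\le n$, the test statistic can be computed from $\sigma$ and the Taylor coefficients of the reference log density at one point, up to order $O((\log n)^{d/D})$.*

The proof is given in App. A.5. The theorem applies even when no nonzero entire function vanishes on $\mathcal M$.

The next result describes what can happen without analyticity. Define the pluricomplex Green function

$$V_{\mathcal M}(y)=\sup_{k\ge1}\frac{\log E_k(y)}k,\qquad E_k(y)=\sup\{|p(y)|:\deg p\le k,\ |p|\le1\text{ on }\mathcal M\}.$$

A set is *pluripolar* if a plurisubharmonic function on $\mathbb C^D$, not identically $-\infty$, equals $-\infty$ on it. If the compact set $\mathcal M$ is not pluripolar, then $V_{\mathcal M}$ is finite everywhere (Klimek, 1991, Ch. 5).

**Theorem 5 (Exact formula for the slow regime).** *For every compact $\mathcal M$, every $y\in\mathbb R^D\setminus\mathcal M$, and every $\sigma>0$,*

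$$\lim_{n\to\infty}\frac{\log\log n}{\log n}\,\log\frac1{\varepsilon_n(y)}=V_{\mathcal M}(y)\in(0,\infty].\tag{7}$$

The proof is given in App. A.6. When the limit is finite, no polynomial detection rate is attainable, however small the fixed noise level is.

## 4 Examples

### 4.1 Manifolds in each regime

If a nonzero polynomial vanishes on $\mathcal M$, then $\sigma_*=\infty$. The other regimes arise from Gaussian process models and from smooth curves.

**Proposition 1 (Explicit thresholds).** *Let $g,g_1,g_2,\ldots$ be independent centered Gaussian processes on $\mathbb R^d$ with covariance $A^2\exp(-|x-x'|^2/2\ell^2)$, where $A,\ell>0$.*

*(a) For $\mathcal M=\{(x,g(x)):|x|\le1\}\subset\mathbb R^{d+1}$, almost surely $\sigma_*=\ell/\sqrt2$.*

*(b) For $\mathcal M=\{(g_1(x),\ldots,g_D(x)):|x|\le1\}$ with $D>d$, almost surely $\sigma_*=0$.*

*(c) For every $D\ge2$, there is a compact $C^\infty$ arc in $\mathbb R^D$ with $\sigma_*=0$ and $V_{\mathcal M}$ finite everywhere.*

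The proof is given in App. A.7. Smooth nonpluripolar curves were first constructed by Diederich & Fornæss (1982). We include a short construction in real space. The threshold in (a) does not depend on the amplitude $A$, so it persists for arbitrarily flat surfaces.

**Table 1:** Consequences of Thms. 3–5, for almost every contamination location $y$.

| Reference manifold | $\sigma_*$ | $\varepsilon_n(y)$ | Rate $n^{-1/2}$ attained |
|---|---|---|---|
| Algebraic, positive codimension | $\infty$ | $\asymp n^{-1/2}$ | At every $\sigma$ |
| Gaussian process graph (a) | $\ell/\sqrt2$ | $n^{-1/2+o(1)}$ | For $\sigma<\ell$, not for $\sigma>\ell$ |
| Gaussian process image (b) | $0$ | $n^{-1/2+o(1)}$ | Never |
| Smooth arc (c) | $0$ | $n^{-o(1)}$ | Never |

### 4.2 The role of randomization

Randomization does not affect the availability of a selective MMD, since averaging a kernel feature of $S_\sigma$ given $X$ produces a deterministic feature map. It is, however, necessary for the exact Gaussian law in Thm. 2.

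**Proposition 2 (Randomization can be necessary).** *Let $\mathcal M$ be a nontrivial compact arc of $\{e^{\theta_1}+e^{\theta_2}=1\}\subset\mathbb R^2$. Then $\sigma_*=\infty$, but at every noise level the null law of every deterministic blind signature is purely atomic.*

The proof is given in App. A.8.

## 5 Discussion, Limitations, and Conclusion

Under Gaussian noise, the expectation of a bounded statistic is an entire function of the latent location. Making it constant on a manifold therefore constrains it far from that manifold, including at complex locations. This explains why recovering the local normal space does not settle exact selectivity. Approximate constancy is much less restrictive, which accounts for the contrast between Thms. 1 and 4.

**Limitations.** (i) The reference and the isotropic Gaussian noise level are known. The lower bounds persist when they must be learned, but we do not analyze estimation error in the constructions. (ii) The boundary cases $\sigma=\sigma_*$ and $\sigma=\sqrt2\,\sigma_*$ are not decided. (iii) All limits keep $\mathcal M$ and $D$ fixed, and Thm. 2 gives no convergence rate. (iv) Thm. 4 concerns contamination, and we do not claim that its subpolynomial factor is optimal.

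**Conclusion.** Away from the two boundary cases, the single quantity $\tau(\mathcal M)$ decides both whether tangential shifts can be ignored exactly and whether selective testing can attain the parametric rate.

## A Supplementary theory and proofs

Throughout, $Z,Z'$ are independent standard real Gaussian vectors, and $z\cdot z=\sum_jz_j^2$. An entire function is called *real* if it is real on $\mathbb R^D$. Constants may change between lines.

### A.1 Gaussian transforms and testing preliminaries

**Lemma 1 (Bounded statistics).**

*(a) If $f$ is bounded and measurable, then $F=f*\varphi_\sigma$ is entire and $\tau(e^{z\cdot z/4\sigma^2}F)\le1/(4\sigma^2)$. If $F\equiv0$, then $f=0$ almost everywhere.*

*(b) If $G$ is real and entire with $\tau(G)<1/(4\sigma^2)$, there are $\beta>0$ and a bounded real $f$ such that $f*\varphi_\sigma=e^{-\beta z\cdot z}G$.*

*Proof.* We have $|\varphi_\sigma(x+iy)|=e^{|y|^2/2\sigma^2}\varphi_\sigma(x)$. Thus $F$ is entire and $|F(x+iy)|\le\|f\|_\infty e^{|y|^2/2\sigma^2}$. Since $\operatorname{Re}(z\cdot z)=|x|^2-|y|^2$, the type bound follows. Up to a nonvanishing factor and a rescaling, $y\mapsto F(iy)$ is the Fourier transform of $f\varphi_\sigma$. This proves uniqueness.

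For (b), choose $\tau(G)<\beta<1/(4\sigma^2)$ and put $F=e^{-\beta z\cdot z}G$. Then $|F(x+iy)|\le Ce^{2\beta|y|^2}$. Consequently, $f(x)=\mathbb EF(x+i\sigma Z)$ is bounded, and it is real by symmetry. The law of $Z'+iZ$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives

$$\mathbb E_\theta f(X)=\mathbb EF(\theta+\sigma Z'+i\sigma Z)=F(\theta).\qquad\square$$

For a polynomial $p$, let $\|p\|$ be its maximum modulus on the complex unit ball.

**Lemma 2 (Finite-variance statistics).** *Let $F$ be real and entire with $\tau(F)<1/(2\sigma^2)$. Then $f(x)=\mathbb EF(x+i\sigma Z)$ satisfies*

$$\mathbb E_\theta f=F(\theta),\qquad \mathbb E_\theta f^2\le\mathbb E|F(\theta+\sigma\zeta)|^2,\qquad \zeta=(Z'+iZ)/\sqrt2.$$

*The right side is locally bounded in $\theta$. If $F$ is a polynomial of degree at most $k$, with $k\ge1$, it is at most $C^kk!\,\|F\|^2$ on each bounded set.*

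*Proof.* The mean is computed as in Lemma 1. If $F(\theta+\sigma w)=\sum_\kappa c_\kappa w^\kappa$ is a polynomial, then $f(\theta+\sigma x)=\sum_\kappa c_\kappa\mathrm{He}_\kappa(x)$, where $\mathrm{He}_\kappa$ are the Hermite polynomials. Both second moments then equal $\sum_\kappa c_\kappa^2\kappa!$.

For general $F$, Cauchy's estimate on complex lines bounds all its Taylor polynomials by $Ce^{a|z|^2}$ for some $a<1/(2\sigma^2)$. Dominated convergence and Fatou's lemma give the inequality and local boundedness. The last assertion follows from $|F(z)|\le\|F\|\max(1,|z|)^k$ and $\mathbb E|\zeta|^{2k}=(k+D-1)!/(D-1)!$. □

We use three elementary testing facts.

**A test from an unbiased estimator.** Suppose $\mathbb E_\theta f=F(\theta)$ and $\mathbb E_\theta f^2\le s^2$ on $\mathcal M\cup\operatorname{supp}\rho$. Suppose also that $|\int F\,d\nu|\le\eta$ for every allowed $\nu$. Reject when $|n^{-1}\sum_if(X_i)|>\eta+3s/\sqrt n$. By Chebyshev's inequality, both error probabilities are at most $1/9$ whenever

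$$\varepsilon\Big|\int F\,d\rho\Big|\ge2\eta+6s/\sqrt n.\tag{8}$$

**Monotonicity.** If $\varepsilon$ is detectable, so is every larger $\varepsilon'\le1$. Indeed, one may independently replace each observation, with probability $1-\varepsilon/\varepsilon'$, by a fresh draw from $P$.

**Indistinguishability.** For densities $p_0,p_1$, the total variation distance between their $n$-fold products is at most

$$\sqrt n\,\|\sqrt{p_1}-\sqrt{p_0}\|_2\le\sqrt{n\chi^2(p_1\|p_0)}.\tag{9}$$

To bound this divergence, let $\nu$ be supported in a fixed ball and have mean $\bar m$. Jensen's inequality gives a constant $c>0$, independent of $\nu$, with

$$(\nu*\varphi_\sigma)(x)\ge c\,\varphi_\sigma(x-\bar m).\tag{10}$$

### A.2 Proof of Thm. 1

If $\sigma<\sigma_*$, choose a nonzero $G\in\mathcal I(\mathcal M)$ with $\tau(G)<1/(4\sigma^2)$, and take $f$ from Lemma 1(b). Let $S$ be Bernoulli with conditional success probability $(1+f(X)/\|f\|_\infty)/2$. Its success probability at $\theta$ is $1/2$ exactly when $G(\theta)=0$. This zero set contains $\mathcal M$ and has Lebesgue measure zero, proving (a).

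Now let $\sigma>\sigma_*$. If $f$ is bounded and real and $\mathbb E_\theta f=c$ on $\mathcal M$, then Lemma 1(a), applied to $f-c$, shows that $f=c$ almost everywhere. Taking $f(x)=\Pr(S\in A\mid X=x)$ for each Borel set $A$ proves the first assertion of (b).

For the second, symmetrize the test. This does not change its rejection probabilities under i.i.d. sampling. Let $H(\theta_1,\ldots,\theta_n)$ be its rejection probability minus $\alpha$ for independent observations $X_i\sim\mathcal N(\theta_i,\sigma^2I)$. Given $\theta_1,\ldots,\theta_n\in\mathcal M$, apply the hypothesis to $\nu\propto\sum_it_i\delta_{\theta_i}$. We obtain

$$\sum_{i_1,\ldots,i_n}t_{i_1}\cdots t_{i_n}H(\theta_{i_1},\ldots,\theta_{i_n})=0\qquad\text{for all }t_i>0.$$

The coefficient of $t_1\cdots t_n$ is $n!H(\theta_1,\ldots,\theta_n)$, so $H$ vanishes on $\mathcal M^n$. In each argument, $H$ is the Gaussian smoothing of a bounded function. Applying the preceding paragraph one argument at a time gives $H\equiv0$. By uniqueness in Lemma 1(a), the symmetrized test equals $\alpha$ almost everywhere. □

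### A.3 Proof of Thm. 2

#### A.3.1 The hull and the power envelope

Fix a regular point $m$. Choose $G_1,\ldots,G_q\in\mathcal I(\mathcal M)$ with independent gradients at $m$. In a suitable neighborhood of $m$, their common zero set $W$ is a connected analytic manifold containing $\widehat{\mathcal M}$.

For each set $J$ of $q+1$ coordinates, define a vector field by

$$L_JF=\det\frac{\partial(G_1,\ldots,G_q,F)}{\partial x_J}.$$

These fields annihilate each $G_j$, so they are tangent to $W$. They span its tangent space at $m$: choose a nonzero $q\times q$ minor and adjoin each remaining coordinate in turn.

Functions of finite type are closed under sums, products, and derivatives. Since $q$ is the maximal rank on $\mathcal M$, each $L_J$ therefore maps $\mathcal I(\mathcal M)$ into itself. For $F\in\mathcal I(\mathcal M)$, all iterated derivatives of $F|_W$ thus vanish at $m$. Analyticity gives $F|_W=0$. Hence the hull coincides with $W$ near $m$. When $q=0$, the fields are the coordinate derivatives, and the argument gives $\mathcal I(\mathcal M)=\{0\}$.

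If $S$ is blind, then $\theta\mapsto\Pr_\theta(S\in A)-\Pr_P(S\in A)$ belongs to $\mathcal I(\mathcal M)$ by Lemma 1(a). So $S$ has its null law at every point of the hull. Applying the Neyman–Pearson lemma to $\theta$ and a nearest point of the hull gives (2).

#### A.3.2 Construction of the signature

If $q=0$, independent Gaussian noise proves (b). Suppose $q\ge1$, and fix $K$, $B$, and $\eta\in(0,1/2)$. We construct, for all sufficiently small $\sigma$, a signature with the exact null law and error at most $5\eta$ in (3).

**Step 1: A transition density in the flat normal space.** Choose nonzero nonnegative functions $\psi_1,\ldots,\psi_L\in C_c^\infty(\mathbb R^q)$ with supports of diameter at most $\delta$. Require that $\Psi=\sum_l\psi_l$ be at most one and equal one on the ball of radius $R$. Put

$$r_l=\int\psi_l\,d\gamma_1,\qquad r=\sum_lr_l,\qquad h_l=r\psi_l-r_l\Psi,\qquad c_l=\psi_l/r_l-1.$$

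Both $h_l$ and $c_l$ have Gaussian mean zero. Since $\sum_lh_l=0$,

$$h(w,t):=\sum_lh_l(w)c_l(t)=r\sum_l\frac{\psi_l(w)\psi_l(t)}{r_l}-\Psi(w)\Psi(t)\ge-1.\tag{11}$$

Let $\Lambda_v(t)=e^{v\cdot t-|v|^2/2}$. The ratio $\mathbb E\psi_l(v+Z)/r_l$ is an average of $\Lambda_v$ over the support of $\psi_l$. By uniform continuity on compact sets, we can choose $R$ large and then $\delta$ small so that

$$\sup_{|v|\le B}\|1+\mathbb Eh(v+Z,\cdot)-\Lambda_v\|_{L^1(\gamma_1)}\le\eta.\tag{12}$$

A smooth compactly supported function with integral zero is the divergence of a smooth compactly supported vector field. Applying this fact to $h_l\varphi_1$ gives $b_l\in C_c^\infty(\mathbb R^q;\mathbb R^q)$ solving Stein's equation

$$w\cdot b_l(w)-\operatorname{div}b_l(w)=h_l(w).\tag{13}$$

**Step 2: An operator with exactly zero null mean.** Suppose $G=f*\varphi_\omega$ vanishes on $\mathcal M$, where $f$ is bounded and $\omega$ is fixed. For $\sigma<\omega/2$, set $a=(\omega^2-\sigma^2)^{1/2}$ and define

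$$\mathcal A_Gu(x)=\mathbb E\big[f(x+aZ)\,u(x-\sigma^2Z/a)\big]$$

for bounded $u$. If $X\sim\mathcal N(\theta,\sigma^2I)$ is independent of $Z$, then $X+aZ$ and $X-\sigma^2Z/a$ are uncorrelated jointly Gaussian vectors. They are therefore independent, and

$$\mathbb E_\theta\mathcal A_Gu(X)=G(\theta)\,\mathbb E_\theta u(X-\sigma^2Z/a)=0\qquad(\theta\in\mathcal M).\tag{14}$$

Write $G_a=f*\varphi_a$. Taylor's formula for $u$, together with $\mathbb E[Zf(x+aZ)]=a\nabla G_a(x)$, gives

$$\mathcal A_Gu=G_au-\sigma^2\nabla G_a\cdot\nabla u+O(\sigma^4\|\nabla^2u\|_\infty).\tag{15}$$

By the heat equation, both $G_a-G$ and its gradient are uniformly $O(\sigma^2)$.

**Step 3: Patching.** At any $m_i\in K$, choose $q$ elements of $\mathcal I(\mathcal M)$ with independent gradients. By Lemma 1(b), after multiplication by nonvanishing Gaussian factors they have the form required in Step 2, for some small fixed $\omega$. Taking linear combinations gives a vector $G_i=(G_{i1},\ldots,G_{iq})$ with

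$$DG_i(m_i)=U_i^\top,\qquad U_i^\top U_i=I_q.$$

Let $\delta'>0$. Cover $K$ by finitely many balls on which $\|DG_i-U_i^\top\|\le\delta'$. Choose nonnegative smooth cutoffs $\chi_i$, supported in these balls, with $\sum_i\chi_i\le1$ everywhere and equality on $K$. Define

$$T_{il}=\sum_{j=1}^q\mathcal A_{G_{ij}}\big[\sigma^{-1}\chi_i\,b_{lj}(G_i/\sigma)\big].$$

The functions in brackets have derivatives of order $j$ bounded by $O(\sigma^{-1-j})$ for $j=0,1,2$. With $w=G_i(x)/\sigma$, Eq. (15) gives, uniformly in $x$,

$$T_{il}(x)=\chi_i(x)\Big[w\cdot b_l(w)-\sum_{j,k}\nabla G_{ij}(x)\cdot\nabla G_{ik}(x)\,\partial_kb_{lj}(w)\Big]+O(\sigma).$$

By (13),

$$|T_{il}-\chi_ih_l(G_i/\sigma)|\le C\delta'\chi_i+O(\sigma).\tag{16}$$

Here $C$ depends only on Step 1. The constant in $O(\sigma)$ may also depend on the cover.

For $x,s\in\mathbb R^D$, set

$$k_\sigma(x,s)=1+(1-\eta)\sum_{i,l}T_{il}(x)\,c_l(U_i^\top s).$$

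Choose $\delta'$ small, and then $\sigma$ small. By (16),

$$\Big|k_\sigma(x,s)-1-(1-\eta)\sum_i\chi_i(x)\,h\big(G_i(x)/\sigma,U_i^\top s\big)\Big|\le\eta\tag{17}$$

for all $x,s$. Eq. (11) now implies $k_\sigma\ge0$. Also $\int k_\sigma(x,s)\,d\gamma_1(s)=1$, because each $c_l$ has mean zero.

Given $X=x$, draw $S_\sigma$ from $k_\sigma(x,\cdot)\gamma_1$. By (14), $\mathbb E_\theta k_\sigma(X,s)=1$ for all $s$ and all $\theta\in\mathcal M$. Its null law is therefore exactly standard Gaussian.

**Step 4: Local alternatives.** Let $X=m+\sigma(v+Z)$, with $m\in K$ and $|v|\le B$. Each $G_i$ vanishes at $m$ and has bounded second derivatives. Thus

$$G_i(X)/\sigma=DG_i(m)(v+Z)+O(\sigma|v+Z|^2).$$

The function $h$ is bounded and Lipschitz in its first argument, uniformly in its second. Hence, uniformly in $t$,

$$\big|\mathbb E[\chi_i(X)h(G_i(X)/\sigma,t)]-\chi_i(m)\,\mathbb Eh(U_i^\top(v+Z),t)\big|\le C\delta'\chi_i(m)+O(\sigma),$$

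where $C$ does not depend on the cover.

Now $\Lambda_{U_i^\top v}(U_i^\top s)$ is the density of $\mathcal N(U_iU_i^\top v,I_D)$ relative to $\gamma_1$. Also $\|h(w,\cdot)\|_{L^1(\gamma_1)}\le2$, so dropping the factor $1-\eta$ costs at most $2\eta$. Combining these facts with (12) and (17), the law of $S_\sigma$ is within $4\eta+C\delta'+O(\sigma)$ of

$$\sum_i\chi_i(m)\,\mathcal N(U_iU_i^\top v,I_D).$$

When $\chi_i(m)>0$, the rows of $DG_i(m)$ span the range of $N_m$, so $\|U_iU_i^\top-N_m\|\le C\delta'$. Taking $\delta'$ small enough, and then $\sigma$ small, gives total error at most $5\eta$.

Finally, choose increasing compact sets $K_j\subset\mathcal M_{\rm reg}$ that eventually contain each compact subset of $\mathcal M_{\rm reg}$. Apply the construction with $K=K_j$, $B=j$, and $\eta=1/j$, and let $j\to\infty$ sufficiently slowly as $\sigma\to0$. For larger $\sigma$, use independent Gaussian noise. This proves (3). □

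### A.4 Proof of Thm. 3

For (a), choose a nonzero $F\in\mathcal I(\mathcal M)$ with $\tau(F)<1/(2\sigma^2)$. Lemma 2 and (8), with $\eta=0$, give $\varepsilon_n(y)=O(n^{-1/2})$ whenever $F(y)\ne0$. This holds for almost every $y$. Conversely, by (10),

$$\chi^2\big((1-\varepsilon)P+\varepsilon\mathcal N(y,\sigma^2I)\,\|\,P\big)\le C_y\varepsilon^2.$$

Eq. (9) gives the matching lower bound.

For (b), we first show that the scores of tangential reweightings are dense. For bounded $w$ with $\int w\,d\mu=0$, define

$$h_w=\frac{(w\mu)*\varphi_\sigma}{\mu*\varphi_\sigma}.$$

This is the bounded score of the path $P_t^w=((1+tw)\mu)*\gamma_\sigma=(1+th_w)P$.

Suppose a real $f\in L^2(P)$ has mean zero and is orthogonal to every $h_w$. Let $\bar m$ be the mean of $\mu$. By (10) and Cauchy–Schwarz, $F=f*\varphi_\sigma$ is entire and

$$|F(z)|^2\le C\int\frac{|\varphi_\sigma(z-x)|^2}{\varphi_\sigma(x-\bar m)}\,dx=Ce^{|z-\bar m|^2/\sigma^2}.$$

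Orthogonality and the zero mean give $\int Fw\,d\mu=0$ for every bounded $w$. By continuity, $F$ vanishes on $\mathcal M$. Since $\tau(F)\le1/(2\sigma^2)<\tau(\mathcal M)$, we obtain $F\equiv0$. Fourier uniqueness for the integrable function $f\varphi_\sigma(\cdot-\bar m)$ gives $f=0$. Thus the $h_w$ are dense in the mean-zero subspace of $L^2(P)$.

Let $h$ be the score of $(Q_t)$. Differentiability in quadratic mean gives

$$\big\|\sqrt{dQ_t}-\sqrt{dP_t^w}\big\|_2\le\tfrac t2\|h-h_w\|_{L^2(P)}+o(t).$$

By (9), the left side of (5) is at most $C\|h-h_w\|_{L^2(P)}$. Taking the infimum over $w$ proves (5).

The path $(1-t)P+t\mathcal N(y,\sigma^2I)$ is differentiable in quadratic mean, because its score is square-integrable by (10). Thus no fixed multiple of $n^{-1/2}$ is detectable for large $n$. Monotonicity gives $\sqrt n\,\varepsilon_n(y)\to\infty$. □

### A.5 Proof of Thm. 4

**Polynomials that are very small on the manifold.** By compactness and rescaling, $\mathcal M$ is covered by sets $\psi_j([-\frac12,\frac12]^d)$, $j=1,\ldots,J$, where each $\psi_j$ is bounded and holomorphic on the unit polydisc and real at real points.

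For a real polynomial $p$ of degree at most $k$, require all Taylor coefficients of each $p\circ\psi_j$ at zero of degree less than $L$ to vanish. These are at most $JL^d$ real linear conditions on a space of dimension $\binom{k+D}{D}>k^D/D!$. Hence, for $L=\lfloor ck^{D/d}\rfloor$ with a suitable $c>0$, there is a solution $p_k$ with $\|p_k\|=1$.

Each $p_k\circ\psi_j$ is bounded by $C^k$ on the polydisc. The Schwarz lemma on complex lines gives

$$\sup_{\mathcal M}|p_k|\le C^k2^{-L}\le\exp(-c'k^{D/d})\tag{18}$$

for large $k$. The last inequality uses $D>d$.

**They are much larger at almost every other point.** The inequality of Brudnyi & Ganzburg (1973) states that, for a convex body $\Omega\subset\mathbb R^D$, a subset $E\subset\Omega$ of positive volume, and a real polynomial $p$ of degree at most $k$,

$$\sup_\Omega|p|\le(4D|\Omega|/|E|)^k\sup_E|p|.$$

Take $\Omega=[-R,R]^D$ with $R\ge1$. Expansion in products of Chebyshev polynomials shows that $\sup_\Omega|p|\ge C^{-k}\|p\|$. It follows that

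$$\big|\{y\in\Omega:|p_k(y)|<k^{-3k}\}\big|\le C_Rk^{-3}.$$

By the Borel–Cantelli lemma, for almost every $y\in\mathbb R^D$ we have $|p_k(y)|\ge k^{-3k}$ for all large $k$. For every $\rho$ in the theorem, therefore,

$$\int p_k^2\,d\rho\ge\tfrac12k^{-6k}\qquad\text{for all large }k.\tag{19}$$

This argument applies to any sequence of real polynomials with $\deg p_k\le k$ and $\|p_k\|=1$.

**The test.** Choose $k=\lceil C_1(\log n)^{d/D}\rceil$ so that (18) is at most $1/n$. Apply Lemma 2 to $F=p_k^2$. On each bounded set of means, its unbiased estimator has second moment at most $C^k(2k)!\le k^{3k}$ for large $k$.

Use the test in App. A.1 with $s=k^{3k/2}$ and $\eta=n^{-1/2}$. It does not depend on $\rho$. By (19), condition (8) holds for large $n$ whenever $\varepsilon\ge n^{-1/2}k^{8k}$. This proves (6).

**Computation from a Taylor expansion.** Translate the chosen point to the origin, and let $\mu_0$ be the probability measure proportional to $e^{-|\theta|^2/2\sigma^2}\mu(d\theta)$. Then

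$$\log(\mu*\varphi_\sigma)(x)+\frac{|x|^2}{2\sigma^2}=\text{const}+\log\int e^{\theta\cdot x/\sigma^2}\,d\mu_0(\theta).$$

The Taylor coefficients through order $2k$ thus determine the moments of $\mu_0$ through degree $2k$. Replace $p_k$ by a minimizer of $\int p^2\,d\mu_0$ among real polynomials with $\deg p\le k$ and $\|p\|=1$. By (18), the minimum is at most $n^{-2}$.

Compactness gives $\mu\le C\mu_0$. Hence $\int p_k^2w\,d\mu\le C/n\le\eta$ for $w\le n$ and large $n$. Eq. (19) and the variance bound still hold, so the same argument applies. □

### A.6 Proof of Thm. 5

Real polynomials suffice in the definition of $E_k(y)$: multiply by a constant of modulus one and take real parts. Products give $E_{k+l}\ge E_kE_l$, so $k^{-1}\log E_k(y)\to V_{\mathcal M}(y)$ by superadditivity. For small $c>0$, the polynomial $1-c|x-y|^2$ has modulus strictly below one on $\mathcal M$. Thus $V_{\mathcal M}(y)>0$.

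Write $\lambda_n=\log n/\log\log n$, and fix $\delta\in(0,1)$.

**Upper bound on $\varepsilon_n$.** Let $0<V<V_{\mathcal M}(y)$. Choose $k_0$ and a polynomial $p$ of degree at most $k_0$ with $|p|\le1$ on $\mathcal M$ and $p(y)\ge e^{Vk_0}$. Let $k$ be the largest multiple of $k_0$ not exceeding $(1-\delta)\lambda_n$, and put $F=p^{k/k_0}$.

Since $\|F\|\le C^k$, Lemma 2 gives a second moment at most $C^kk!\le n$ for large $n$. Eq. (8), with $\eta=1$, yields

$$\varepsilon_n(y)\le8e^{-Vk}.$$

Letting $\delta\downarrow0$ and $V\uparrow V_{\mathcal M}(y)$ shows that the lower limit in (7) is at least $V_{\mathcal M}(y)$. This finishes the proof if that value is infinite.

**Lower bound on $\varepsilon_n$.** Suppose it is finite, and let $k=\lceil(1+\delta)\lambda_n\rceil$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi=\xi_+-\xi_-$ on $\mathcal M$, of total variation $E_k(y)$, such that $\int p\,d\xi=p(y)$ whenever $\deg p\le k$. In particular, $\xi(\mathcal M)=1$. Put

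$$\varepsilon=\frac1{\xi_+(\mathcal M)}\ge\frac1{E_k(y)},\qquad \nu_0=\varepsilon\xi_+,\qquad \nu_1=\varepsilon\xi_-+\varepsilon\delta_y.$$

These probability measures have equal moments through degree $k$. Their Gaussian convolutions are, respectively, a tangential shift and an $\varepsilon$-contamination.

Let $\Delta=\nu_1-\nu_0$, and let $\bar m$ be the mean of $\nu_0$. By (10),

$$\chi^2(\nu_1*\gamma_\sigma\|\nu_0*\gamma_\sigma)\le C\iint e^{(\theta-\bar m)\cdot(\theta'-\bar m)/\sigma^2}\,d\Delta(\theta)\,d\Delta(\theta')\le\frac{C^k}{k!}.$$

The second inequality holds because the terms of the exponential series through order $k$ integrate to zero, and all points lie in a fixed ball. Since $nC^k/k!\to0$, Eq. (9) and monotonicity give $\varepsilon_n(y)\ge1/E_k(y)$ for large $n$. Letting $\delta\downarrow0$ proves (7). □

### A.7 Proof of Prop. 1

**(a)** With independent standard Gaussian coefficients $\xi_\kappa$, represent the process as

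$$g(z)=Ae^{-z\cdot z/2\ell^2}b(z),\qquad b(z)=\sum_{\kappa\in\mathbb N^d}\xi_\kappa\frac{z^\kappa}{\ell^{|\kappa|}\sqrt{\kappa!}}.$$

The function $b$ is almost surely entire and nonzero, and $\mathbb E|b(z)|^2=e^{|z|^2/\ell^2}$. For each rational $\delta>0$, the integral of $|b(z)|^2e^{-(1+\delta)|z|^2/\ell^2}$ over $\mathbb C^d$ is therefore almost surely finite. The submean inequality gives $\tau(b)\le1/(2\ell^2)$. Since $we^{z\cdot z/2\ell^2}-Ab(z)$ vanishes on the graph, $\tau(\mathcal M)\le1/(2\ell^2)$.

Conversely, let $0\ne F\in\mathcal I(\mathcal M)$. Write $F(z,w)=\sum_{j\ge j_0}F_j(z)w^j$ with $F_{j_0}\ne0$. Cauchy's estimate gives $\tau(F_{j_0})\le\tau(F)$. By analytic continuation, $F(z,g(z))\equiv0$. Dividing by $g^{j_0}$ shows that $F_{j_0}=bH$ for a nonzero entire function $H$.

Let $\langle\cdot\rangle_R$ denote the average on the sphere of radius $R$ in $\mathbb C^d$. Subharmonicity implies that $\langle\log|H|\rangle_R$ is bounded below for $R\ge1$.

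The variable $b(z)e^{-|z|^2/2\ell^2}$ has centered Gaussian real and imaginary parts whose variances sum to one. At least one variance is at least $1/2$, so the expected absolute logarithm of its modulus is bounded uniformly in $z$. Markov's inequality and the Borel–Cantelli lemma now give, almost surely along integer $R$,

$$\langle\log|b|\rangle_R=R^2/(2\ell^2)+O(R^{3/2}).$$

On this event, every such $F$ satisfies $\tau(F)\ge\tau(F_{j_0})\ge1/(2\ell^2)$. Eq. (1) gives $\sigma_*=\ell/\sqrt2$.

**(b)** Write $\mathbf g=(g_1,\ldots,g_D)$. An entire function vanishing on $\mathcal M$ vanishes on $\mathbf g(\mathbb R^d)$ by analytic continuation. The sequence $\mathbf g(je_1)$ is stationary and Gaussian, with correlations tending to zero. It is therefore ergodic. Its marginal has full support, so it almost surely visits every ball with rational center and positive rational radius. The entire function must vanish identically, and $\sigma_*=0$.

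**(c)** Choose a smooth $1$-periodic function $\chi$ equal to zero on $[0,1/6]$ and to one on $[1/2,2/3]$. For $i=2,\ldots,D$, define

$$u_i(t)=\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ D)}2^{-j^2}\chi(4^{j-1}t).$$

Every differentiated series converges uniformly. Thus $\mathcal M=\{(t,u_2(t),\ldots,u_D(t)):0\le t\le1\}$ is a smooth arc.

If $t=\sum_j2x_j4^{-j}$ with $x_j\in\{0,1\}$, then $\chi(4^{j-1}t)=x_j$. The value $u_i(t)$ therefore depends only on the digits with $j\equiv i$. As those digits vary, it ranges over a Cantor set $B_i$. For each $c\in B_2\times\cdots\times B_D$, the digits with $j\equiv1$ remain free. They give a Cantor set $T_c$ with $T_c\times\{c\}\subset\mathcal M$.

Equip each of these Cantor sets with the law of independent fair free digits. If two sequences first differ at the $l$-th free digit, their images are at distance at least $e^{-Cl^2}$. The logarithmic energy is thus at most $C\sum_ll^22^{-l}<\infty$. All these sets are nonpolar, so a subharmonic function on $\mathbb C$ that equals $-\infty$ on one of them is identically $-\infty$.

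Suppose a plurisubharmonic function equals $-\infty$ on $\mathcal M$. Applying this fact in the first coordinate shows that it equals $-\infty$ on $\mathbb C\times B_2\times\cdots\times B_D$. Applying it in each remaining coordinate shows that it is identically $-\infty$. Hence $\mathcal M$ is not pluripolar, and $V_{\mathcal M}$ is finite. Since $\log|F|$ is plurisubharmonic for entire $F$, we also have $\mathcal I(\mathcal M)=\{0\}$. □

### A.8 Proof of Prop. 2

The function $e^{z_1}+e^{z_2}-1$ has type zero at order two, so $\sigma_*=\infty$.

Its complex zero set $W$ is a smooth curve. The map $z\mapsto e^{z_1}$ makes $W$ a covering of $\mathbb C\setminus\{0,1\}$, with fibers that are cosets of $2\pi i\mathbb Z^2$. Loops around $0$ and $1$ generate all translations of a fiber. Hence $W$ is connected.

Let $S$ be deterministic and blind, with null law $\Lambda$. For a Borel set $A$, put $f=\mathbf 1\{S\in A\}-\Lambda(A)$. The entire function $f*\varphi_\sigma$ vanishes on the arc $\mathcal M$, and therefore on $W$. Fixing $\theta\in\mathcal M$ and evaluating at $\theta+2\pi ik$ gives

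$$\mathbb E_\theta\big[f(X)e^{2\pi ik\cdot X/\sigma^2}\big]=0\qquad(k\in\mathbb Z^2).$$

By uniqueness of Fourier coefficients, $\mathbb E_\theta[f(X)\mid X\bmod\sigma^2\mathbb Z^2]=0$. Since $A$ was arbitrary, $S$ is independent of $X\bmod\sigma^2\mathbb Z^2$. Its conditional law given this residue is therefore $\Lambda$. But given the residue, $X$ has only countably many possible values, and so does $S$. Thus $\Lambda$ is purely atomic. □
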